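# Learning Through Price-Quantity Experimentation by a Monopolist Facing Noisy Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist who experiments with prices in a noisy market may settle on the wrong price forever. This paper asks whether the same is true of a firm that can combine price and quantity in a supply schedule, while still observing only one price and one volume of sales per period. It is shown that, under smoothness and single-crossing conditions, such a firm attains the full-information profit in the limit with probability one, for every discount factor between zero and one. No parametric form is imposed on demand. In a standard model where a posted price is optimal under full information, schedules also reduce the profit lost over $T$ periods from order at least $T^{1/2}$ to order $T^{1/3}$, which is best possible.

JEL Classification: D42, D83

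Key words: learning by experimentation, supply schedules, Bayesian updating, complete learning.

## Introduction

The theory of monopoly is often defended as a description of the long run. A firm may begin in ignorance of its demand, but its own sales should teach it what it needs to know. Since Rothschild [1974] and McLennan [1984] it has been understood that this defence can fail when the firm discounts the future.

Aghion, Bolton and Jullien [1988] isolated a case in which it ought to succeed. If demand is smooth and deterministic, two nearly equal prices reveal the slope of the profit function at almost no cost. Aghion, Bolton, Harris and Jullien [1991] proved that a smooth quasi-concave payoff is then maximized in the limit.

Noise destroys this argument. A price change of size $\eta$ costs an amount of order $\eta^2$, and the information it yields is also of order $\eta^2$. Easley and Kiefer [1988] and Kiefer and Nyarko [1989] describe the mistaken beliefs that can survive. Kaji, Kandori and Yamamoto [2026] show that in the linear Gaussian model, at regular parameters, the optimal policy fails to learn with probability one. Even without discounting, a seller who posts prices loses at least order $T^{1/2}$ over $T$ periods in the worst case (Kleinberg and Leighton [2003], Broder and Rusmevichientong [2012], Keskin and Zeevi [2014]).

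Aghion, Bolton and Jullien close their paper by asking whether the firm should experiment with its price, its output, or both. We show that this choice can decide whether learning is complete. Our firm announces an upward-sloping supply schedule, as in Klemperer and Meyer [1989], and observes only the point at which the market clears.

An example conveys the idea. Let demand be $a_t-bp$, with $a_t$ random and $b$ unknown, and let costs be zero. The best schedule is $q=bp$. If the firm uses the line $q=\beta p$, the price is $a_t/(b+\beta)$. When the scale of $a_t$ is unknown, this does not identify $b$.

Now replace the line by a staircase with risers of height $\eta$ and treads of width $\beta\eta$, shifted along the line by a uniformly random fraction of a step. The market clears where $q+bp=a_t$. The left side grows by $b\eta$ on each riser and by $\beta\eta$ on each tread. So the market clears on a riser with probability
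$$\frac{b}{b+\beta},$$
whatever the values of $a_t$ and $\eta$. As the steps shrink, the cost of the experiment disappears but its information does not.

Our main objective is to turn this observation into a general theorem about the optimizing Bayesian firm. The difficulty is that the firm chooses its own schedule. That schedule may have flat parts, and these cannot be followed by a staircase whose risers carry appreciable probability. Section I studies the extreme case, in which the best schedule is a posted price. A firm confined to prices, quantities or log-linear schedules can stay at the wrong price forever, while a single small step gives the best possible rate of learning. Section II proves complete learning for general smooth demand (Theorem 2). It also finds the cost of learning a whole schedule, up to a logarithmic factor (Theorem 3).

Several ingredients come from earlier work. The description of random demand by a market distribution function, and the associated first-order condition, are due to Wilson [1979] and Anderson and Philpott [2002]. Anderson and Philpott [2003] estimate that function from market outcomes. The fact that the mass at a kink measures an elasticity underlies Saez [2010]. Wager and Xu [2021] obtain gradients cheaply by offering different terms to different participants within a period.

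The closest result on rates is that of Dai, Lin and Slivkins [2026] (see also Zuo [2026]). They offer each buyer a menu of lotteries and obtain regret of order $T^{1/3}$, up to logarithms, under a monotone hazard rate. A riser plays a part similar to their interval query. Here there are no lotteries, all buyers pay the same price, and only aggregate sales are seen. To our knowledge, none of this work shows that a discounting Bayesian firm will choose to learn.

## I. An example with a market of random size

We first describe the trading rules, which apply throughout. Quantities and prices lie in a box $B=[q_0,q_1]\times[p_0,p_1]$, with $q_0\ge0$. Profit is $R(q,p)=pq-C(q)$, where the cost function $C$ is known, convex and twice continuously differentiable. The demand curves $D_1,D_2,\dots$ are continuous, nonincreasing, independent and identically distributed. Their law is unknown.

A *schedule* is a continuous path in $B$ from $(q_0,p_0)$ to $(q_1,p_1)$ along which neither coordinate decreases. Its maximal horizontal segments are *treads* and its maximal vertical segments are *risers*. In period $t$ the *outcome* is the first point of the schedule at which $q\ge D_t(p)$, or its last point if there is none.[1] The firm earns $R$ at the outcome and observes nothing else. A *policy* chooses each schedule as a measurable function of past outcomes and independent random draws.

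Call a schedule *log-linear* if it is a straight line in $(\log q,\log p)$, completed along the edges of $B$. Posted prices and fixed quantities are special cases.

In this section the unit cost is 1, prices lie in $[3/2,3]$, and $x=\log q$ lies in $[-L,L]$ for a fixed $L\ge4$. Put $y=\log(p/2)$. Demand is
$$x=a_t+\varphi(y),$$
and neither $\varphi$ nor the law of the shock $a_t$ is known. The elasticity is $e=-\varphi'$. Let $\Lambda(y)=(1-1/p)e(y)$ be its product with the Lerner index. We consider the class $\mathcal D$ of demands with $\varphi\in C^2$ and
$$|a_t+\varphi(y)|<L,\qquad 1/L\le e\le L,\qquad 1/L\le\Lambda'\le L,$$
for which $\Lambda(y^*)=1$ at some $y^*\in[-1/5,1/5]$.

The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line. In this section they depend only on $L$.

Along any demand curve the derivative of profit with respect to $y$ is $pq(1-\Lambda)$. Hence $y^*$ is optimal for every shock, and trading at $y$ involves a loss satisfying
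$$\kappa(y-y^*)^2\le\text{loss}\le K(y-y^*)^2. \tag{1}$$
An informed firm would simply post the monopoly price. The *cost of learning* is the expected sum of the losses over $T$ periods.

**Proposition 1:** *There is a policy whose expected loss in period $t$ is at most $Kt^{-2/3}$, for all $t$ and all demands in $\mathcal D$.*

**Proof:** The firm keeps a reference log price $\hat y_t\in[-1/5,1/5]$, starting from 0. Let $\hat p_t$ be the corresponding price and put $\eta_t=t^{-1/3}/5$. The firm draws $x_t$ uniformly from $[-L,L]$. It charges $\hat y_t$ up to the log quantity $x_t$, and $\hat y_t+\eta_t$ beyond it, with a riser in between.

Let $I_t$ indicate that the outcome lies on this riser. Whatever the shock, this has probability $[\varphi(\hat y_t)-\varphi(\hat y_t+\eta_t)]/2L$. Put
$$Y_t=(1-1/\hat p_t)\,2LI_t/\eta_t-1 .$$
The elasticity is Lipschitz. So, given the past, the mean of $Y_t$ is within $K\eta_t$ of $\Lambda(\hat y_t)-1$, and its second moment is at most $K/\eta_t$.

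Following Robbins and Monro [1951], let $\hat y_{t+1}$ be the projection of $\hat y_t-(L/t)Y_t$ on $[-1/5,1/5]$. With $w_t=\hat y_t-y^*$,
$$E[w_{t+1}^2\mid\text{past}]\le w_t^2-\frac{2w_t^2}{t}+\frac{K|w_t|\eta_t}{t}+\frac{K}{t^2\eta_t}\le\Big(1-\frac1t\Big)w_t^2+Kt^{-5/3}.$$
Multiplying by $t$, taking expectations and summing gives $Ew_{t+1}^2\le Kt^{-2/3}$. The realized log price is within $\eta_t$ of $\hat y_t$, so (1) completes the proof. QED

For the negative results we need only two demands, which cross at one price as in McLennan [1984]. Let the elasticity be constant and equal to $2+\varepsilon$ or $2-\varepsilon$, each with prior probability $1/2$, where $0<\varepsilon\le1/10$. Thus $x=a_t-ey$. Let $a_t$ have the known density $\gamma^4$, where $\gamma(a)$ is proportional to $\max(1-a^2,0)$.

Both demands belong to $\mathcal D$. Their monopoly prices are $e/(e-1)$, so the two values of $y^*$ have opposite signs and absolute values between $\varepsilon/3$ and $\varepsilon$.

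**Lemma:** *Fix a schedule. Let $f_+$ and $f_-$ be the densities of the outcome under the two demands, let $H^2=\int(\sqrt{f_+}-\sqrt{f_-})^2$, and let $r^2$ be the smaller of the two expected values of $y^2$. Then $H^2\le K\varepsilon^2(r+\varepsilon^2)$. If the schedule is log-linear, then $H^2\le K\varepsilon^2r^2$.*

**Proof:** Let $e$ be the elasticity giving $r^2$, and let $e+\theta$ be the other, so that $|\theta|=2\varepsilon$. Index the schedule by $\tau=x+ey$. Then $y(\tau)$ is Lipschitz, with $0\le\dot y\le1$. The outcome solves $\tau=a_t$ under the first demand and $\tau+\theta y(\tau)=a_t$ under the second. Its densities are therefore
$$\gamma^4(\tau)\qquad\text{and}\qquad\gamma^4(\tau+\theta y)(1+\theta\dot y). \tag{2}$$
Both vanish outside $[-2,2]$. Since $\gamma$ is Lipschitz, their square roots differ by at most $K(\varepsilon|y|\gamma+\varepsilon^2y^2+\varepsilon\dot y\gamma^2)$. Hence
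$$H^2\le K\varepsilon^2\int_{-2}^{2}\big(y^2\gamma^2+\varepsilon^2y^4+\dot y^2\gamma^4\big)\,d\tau. \tag{3}$$
By Cauchy-Schwarz, $\int|y|\gamma^2\le Kr$. This bounds the first term. It also bounds the third, because
$$\int\dot y^2\gamma^4\le\int\dot y\gamma^4=-4\int y\gamma^3\gamma'\le K\int|y|\gamma^2 .$$
The first assertion follows.

For a log-linear schedule, $y$ is on $[-2,2]$ an affine function of $\tau$ truncated at the price bounds. We claim that on this interval
$$|y|+\dot y\le Kr. \tag{4}$$
This is immediate if $r$ exceeds a fixed small constant. Otherwise the Lipschitz function $y$ is small on $[-1/2,1/2]$ and so is not truncated there. Equivalence of norms on affine functions then bounds both coefficients by $Kr$, which gives (4). Substituting (4) in (3) proves the second assertion. QED

Let $m_t$ be the posterior probability of $2+\varepsilon$ before period $t$, and put $v_t=E(m_t-1/2)^2$. By Bayes' rule, the conditional variance of $m_{t+1}$ is
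$$m_t^2(1-m_t)^2\int\frac{(f_+-f_-)^2}{m_tf_++(1-m_t)f_-}\le m_t(1-m_t)\int\frac{(f_+-f_-)^2}{f_++f_-}\le H^2.$$
Let $r_t^2$ be the expected value of $y^2$ in period $t$, given the past and the current schedule. Since $m_t$ is a martingale, the Lemma gives
$$v_{t+1}-v_t\le\begin{cases}K\varepsilon^2(Er_t+\varepsilon^2)&\text{for all schedules,}\\ K\varepsilon^2Er_t^2&\text{for log-linear schedules.}\end{cases}\tag{5}$$

**Proposition 2:** *Let the firm have discount factor $\delta\in(0,1)$ and be confined to log-linear schedules. If $\varepsilon\le\kappa(1-\delta)^{1/4}$, a policy is optimal exactly when it sells at the price 2 in every period, almost surely. The firm then never learns the elasticity and never charges the monopoly price.*

**Proof:** When the elasticity is $2\pm\varepsilon$, profit at the log price $y$ is
$$\exp(a_t)\big[1-(1-\exp(-y))^2\big]\exp(\mp\varepsilon y)\le\exp(a_t)(1\mp\varepsilon y-\kappa y^2).$$
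The price 2 earns $\exp(a_t)$.

For a given shock, let $y_+$ and $y_-$ be the log prices realized under the two demands. The corresponding values of $\tau$ differ by at most $2\varepsilon\max|y_\pm|$. So (4) gives $|y_\pm|\le Kr_t$ and $|y_+-y_-|\le K\varepsilon r_t^2$. For small $\varepsilon$, the conditional expected gain over the price 2 is therefore at most
$$K\varepsilon|m_t-\tfrac12|r_t+K\varepsilon^2r_t^2-\kappa r_t^2\le K\varepsilon^2(m_t-\tfrac12)^2-\tfrac{\kappa}{2}r_t^2 .$$
By (5), $v_t\le K\varepsilon^2\sum_{j<t}Er_j^2$. The total discounted gain is thus at most
$$\Big(\frac{K\varepsilon^4}{1-\delta}-\frac{\kappa}{2}\Big)\sum_t\delta^{t-1}Er_t^2 .$$
This is negative unless every $r_t$ vanishes almost surely. QED

**Theorem 1:**

*(a) The smallest worst-case cost of learning over $\mathcal D$ lies between $\kappa T^{1/3}$ and $KT^{1/3}$.*

*(b) For a firm confined to log-linear schedules it is at least $\kappa T^{1/2}$.*

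**Proof:** The upper bound follows from Proposition 1. For the lower bounds, let $\ell_t$ be the expected loss in period $t$ under the two-point prior.

Both densities in (2) are bounded away from zero on $[-1/2,1/2]$, and the two optimal log prices are at least $2\varepsilon/3$ apart. Hence (1) gives
$$\ell_t\ge\kappa\varepsilon^2E[m_t(1-m_t)]=\kappa\varepsilon^2(\tfrac14-v_t).$$
It also gives $Er_t^2\le K(\ell_t+\varepsilon^2)$.

Suppose that $\sum_{t\le T}\ell_t\le T\varepsilon^2$. By (5) and Cauchy-Schwarz, $v_t\le KT\varepsilon^3$ for $t\le T$. With log-linear schedules, $v_t\le KT\varepsilon^4$. Take $\varepsilon$ to be a small multiple of $T^{-1/3}$ in the first case and of $T^{-1/4}$ in the second, so that $v_t\le1/8$. Then $\sum\ell_t\ge\kappa T\varepsilon^2$. This inequality also holds if the supposition fails. QED

We end this section with two remarks.

1) The third term in (3) explains the difference between (a) and (b). Spreading a price increase $\eta$ evenly over the schedule makes that term of order $\eta^2$. Concentrating it in one riser makes it of order $\eta$. The cost is of order $\eta^2$ in both cases.

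2) For $\delta\ge1/2$, Proposition 1 and the choice $T=\lceil1/(1-\delta)\rceil$ give the same conclusions for the discounted cost of learning, with $1/(1-\delta)$ in place of $T$.

## II. General random demand

Proposition 1 shows that the firm can learn. We now ask whether it will want to, and we drop the special form of demand.

Index a schedule $s$ by $u=q+p$, and write $z(u)=(q(u),p(u))$ for its points. Both coordinates are nondecreasing and 1-Lipschitz, so the set $S$ of schedules is compact under uniform convergence.

Let $\psi(q,p)=\Pr(D_t(p)\le q)$, and assume that $\psi$ is continuously differentiable on $B$. The outcome has density $\psi_q\dot q+\psi_p\dot p$ in $u$, apart from atoms at the two end points which do not depend on $s$. Let $J_\psi(s)$ be the expected profit in one period, and put
$$Z_\psi=R_q\psi_p-R_p\psi_q=(p-C'(q))\psi_p-q\psi_q .$$
For two schedules $s$ and $\tilde s$, Green's formula gives[2]
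$$J_\psi(\tilde s)-J_\psi(s)=-\int du\int_{p(u)}^{\tilde p(u)}Z_\psi(u-w,w)\,dw. \tag{6}$$
Thus lowering the schedule is profitable where $Z_\psi>0$.

Suppose that $\psi_p=b\psi_q$ for a continuous function $b>0$ on $B$. The function $\psi$ is then constant along the curves $dq/dp=-b$, which are the quantiles of demand. Along them, profit changes with price at the rate $-N$, where
$$N=(p-C'(q))b-q,\qquad Z_\psi=\psi_qN .$$
For $q>0$ put $\Lambda=\max(p-C'(q),0)\,b/q$. This agrees with the notation of Section I.

**Definition:** *The function $\psi$ is regular if it admits such a $b$, the sign of $N$ is nonincreasing in $q$ and nondecreasing in $p$, and at least one of the following holds.*

*(F) The noise has full support: $\psi_q>0$ on $B$.*

*(M) The index $\Lambda$ is nonincreasing in $q$ and nondecreasing in $p$, and the box does not bind: $Z_\psi\le0$ on its bottom and right edges, and $Z_\psi\ge0$ on its top and left edges.*

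We call the condition on the sign of $N$ *single crossing*. It says that profit has a single peak along each quantile of demand, and that the peaks form an upward-sloping locus. It takes the place of quasi-concavity in the deterministic theory.

Two standard families are regular. The first is $D_t(p)=d(p)+a_t$, where $d$ is concave and continuously differentiable with $d'<0$, and $a_t$ has a positive continuous density. It satisfies (F) and includes linear demand with normal errors. The second is the class $\mathcal D$ of Section I, when the shock has a continuous density. It satisfies (M).

The firm has a Borel prior $\mu$ over $\psi\in C^1(B)$ and maximizes $(1-\delta)E\sum_t\delta^{t-1}R_t$, where $R_t$ is its profit in period $t$. Let $V(\mu)$ be the supremum. Let $\mathcal F_t$ be the history up to and including the choice of the schedule $s_t$, and let $\mu_t$ be the posterior.

Since any staircase can be made finer, we do not assume that the supremum is attained. Call a policy *asymptotically optimal* if
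$$\Delta_t=V(\mu_t)-(1-\delta)E\Big[\sum_{j\ge0}\delta^jR_{t+j}\,\Big|\,\mathcal F_t\Big]\longrightarrow0\quad\text{almost surely.}$$
This compares the firm only with the best it could do given its own beliefs. Any optimal policy has $\Delta_t=0$ for all $t$. Write $\|\nabla\psi\|$ for the supremum norm of the gradient.

**Theorem 2:** *Let $0<\delta<1$. Suppose that $\psi$ is regular with prior probability one, and that $\int\|\nabla\psi\|^2d\mu<\infty$. Then asymptotically optimal policies exist, with values arbitrarily close to $V(\mu)$. Under every such policy, and in particular under every optimal policy,*
$$J_\psi(s_t)\longrightarrow\max_{s\in S}J_\psi(s)\quad\text{almost surely,}$$
*where $\psi$ describes the true demand.*

The theorem applies to the prior of Proposition 2. When the firm of that proposition is allowed to use steps, (1) shows that its price converges in mean square to the true monopoly price.

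The complete proof is in the appendix. Its outline is as follows.

**Sketch of the proof:** At the limit belief, no policy does better than repeating a limit schedule $s$ forever. A fine staircase along $s$ costs almost nothing and tells the firm whether the outcome fell on a tread or on a riser. Repeating $s$ must therefore remain best after any number of such signals. We may thus reason as if the firm knew $\psi_q$ wherever $s$ moves to the right, and $\psi_p$ wherever it moves up. Where it does both, the firm knows $Z_\psi$, and the true first-order condition holds.

The flat parts remain. Under (F), the firm knows $Z_\psi$ at their corners, and single crossing extends the conclusion to their interiors. Under (M), the corners may never be reached. We show instead that the expected value of $Z_\psi$ vanishes along each flat part. A step of size $\eta$ then costs $o(\eta)$, while it is reached with probability of order $\eta$. The firm can decline this experiment only if the expected value of $Z_\psi^2$ is zero. Finally, single crossing turns the first-order conditions into global optimality.

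Theorem 2 gives no rate. One might expect an entire curve to be much more costly to learn than the single price of Section I. The exponent is in fact the same.

Take $q_0>0$, and let $\mathcal C_L$ be the class of $\psi$ such that:

- $1/L\le\psi_q,\psi_p\le L$, and $\nabla\psi$ is $L$-Lipschitz;
- $\Lambda$ is nonincreasing in $q$ and nondecreasing in $p$;
- the set $\{|\Lambda-1|\le h\}$ has area at most $Lh$, for every $h>0$.

The optimal schedule may have sloping, horizontal and vertical parts. The cost of learning is now $E\sum_{t\le T}[\max_SJ_\psi-J_\psi(s_t)]$.

**Theorem 3:** *For each $T\ge2$ there is a policy whose cost of learning is at most $KT^{1/3}\log^2T$ throughout $\mathcal C_L$, where $K$ depends only on $L$, $B$ and $C$. When $B=[1,2]^2$, $C=0$ and $L$ is large enough, every policy has a worst-case cost of at least $\kappa T^{1/3}$.*

This is also proved in the appendix.

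## III. Conclusion

Noise and discounting do not by themselves prevent a monopolist from learning what it needs to know. The outcome also depends on the instruments it may use. A firm that combines price and quantity recovers the nearly free local experiments of the deterministic theory, and with regular demand it uses them. Its long-run expected profit is then the full-information profit, whatever its early history.

The result rests on two features of the market. The price must adjust to clear the market when the schedule is vertical, and the outcome must be observed exactly. Our proof does not cover a minimum step size or errors in recorded sales. Nor does it cover oligopoly, where one firm's staircase changes the residual demand that its rivals are trying to learn.

## Footnotes

[1] If the demand curve misses the box, the outcome is a corner whatever the schedule. The profit assigned to that event does not affect any decision.

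[2] This is the formula of Anderson and Philpott [2002]. For $\psi\in C^2$, differentiate $\int R\,d\psi$ along the schedules $(1-\lambda)s+\lambda\tilde s$ and integrate by parts in $u$. The derivative in $\lambda$ is $-\int(\tilde p-p)Z_\psi\,du$. Approximation in $C^1$ gives the general case.

## Appendix

### Proof of Theorem 2

Let $X$ be the set of functions in $C^1(B)$ that take values in $[0,1]$ and are nondecreasing in both arguments. It is a complete separable metric space. Let $W_\psi(\pi)$ be the value of the policy $\pi$ under $\psi$. For a finite measure $\nu$ on $X$, put
$$V(\nu)=\sup_\pi\int W_\psi(\pi)\,d\nu,\qquad J_\nu=\int J_\psi\,d\nu,\qquad Z_\nu=\int Z_\psi\,d\nu .$$
When $\|\nabla\psi\|$ is $\nu$-integrable, $Z_\nu$ is continuous and (6) holds for $J_\nu$ and $Z_\nu$.

**Step 1: Asymptotically optimal policies exist.**

Under any schedule, the laws of the outcome for $\psi$ and $\psi'$ differ in total variation by at most $K\|\psi-\psi'\|_{C^1}$. The laws of the first $t$ outcomes differ by at most $t$ times as much. So the functions $\psi\mapsto W_\psi(\pi)$ are uniformly bounded and uniformly Lipschitz.

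Choose policies $\pi_1,\pi_2,\dots$ whose value functions are dense for pointwise convergence on a countable dense subset of $X$. They are then dense for pointwise convergence on $X$. By bounded convergence,
$$V(\nu)=\sup_k\int W_\psi(\pi_k)\,d\nu\qquad\text{for every }\nu. \tag{A1}$$

Fix $\varepsilon>0$. At each date $t$, let the firm discard its current plan and adopt the first $\pi_k$ whose value at $\mu_t$ is within $\varepsilon2^{-t}$ of $V(\mu_t)$. The revision at date $j$ lowers the expected continuation value by at most $\varepsilon2^{-j}$. Because profits are bounded and discounted, the resulting policy satisfies $E\Delta_t\le\sum_{j\ge t}\varepsilon2^{-j}$. These bounds are summable and $\Delta_t\ge0$, so $\Delta_t\to0$ almost surely. The policy is within $\varepsilon$ of $V(\mu)$. □

In Steps 2 to 4 we fix a schedule $s$ and put
$$G(\nu)=V(\nu)-J_\nu(s)\ge0,\qquad\mathcal K=\{\nu:G(\nu)=0\}.$$
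Thus $\nu\in\mathcal K$ means that repeating $s$ forever is optimal at $\nu$. In particular, $s$ then maximizes $J_\nu$. The function $G$ is positively homogeneous, subadditive and continuous in total variation, so $\mathcal K$ is a closed convex cone. These three steps prove the following claim.

*Let $\nu\in\mathcal K$ be a probability measure satisfying the assumptions on the prior in Theorem 2. Then $s$ maximizes $J_\psi$ for $\nu$-almost every $\psi$.*

Let $g(\psi)$ be the probability of a given set of outcomes under another schedule $\tilde s$. The firm may use $\tilde s$ once and then choose a policy according to whether that set was reached. Hence
$$V(\nu)\ge(1-\delta)J_\nu(\tilde s)+\delta\,[V(g\nu)+V((1-g)\nu)],$$
where $g\nu$ is the measure with density $g$ with respect to $\nu$. For any $\nu\in\mathcal K$ this becomes
$$G(g\nu)+G((1-g)\nu)\le\frac{1-\delta}{\delta}\,[J_\nu(s)-J_\nu(\tilde s)]. \tag{A2}$$

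**Step 2: We may assume that $\psi_q(z(u))$ is the same for almost all $\psi$ on the support of $dq(u)$, and likewise $\psi_p(z(u))$ on the support of $dp(u)$.**

For an interval $I$ of values of $u$ with rational end points, consider the two functions
$$g(\psi)=\int_I\psi_q(z(u))\,dq(u),\qquad g(\psi)=\int_I\psi_p(z(u))\,dp(u). \tag{A3}$$
Divide $I$ into $n$ equal parts. Replace the arc of $s$ over each part by a horizontal segment followed by a vertical one. The resulting schedules converge uniformly to $s$, so the right side of (A2) tends to zero.

The probability of reaching the interior of one of the new horizontal segments is
$$\sum_i[\psi(q_{i+1},p_i)-\psi(q_i,p_i)],$$
where the $(q_i,p_i)$ are the division points. It converges to the first function in (A3). The vertical segments give the second. By bounded convergence and (A2), the cone $\mathcal K$ is closed under multiplication by $g$ and by $1-g$, for every $g$ in (A3).

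Using Bernstein polynomials, $\mathcal K$ is closed under multiplication by $h(g)$ for every continuous $h\ge0$ on $[0,1]$. Taking bounded limits, we may let $h$ be the indicator of an interval. Products and disjoint sums of these indicators form an algebra of sets, which generates the $\sigma$-field $\mathcal G$ of the countably many functions (A3). Approximation in measure now gives $1_A\nu\in\mathcal K$ for every $A\in\mathcal G$.

It follows that $E_\nu[W_\psi(\pi_k)-J_\psi(s)\mid\mathcal G]\le0$ almost surely, for every $k$. By (A1), almost every conditional law $\nu(\cdot\mid\mathcal G)$ lies in $\mathcal K$. Almost every such law also satisfies the assumptions of the theorem. So it suffices to prove the claim for these laws.

Under such a law the functions (A3) are almost surely constant. The measures $\psi_q\,dq$ and $\psi_p\,dp$ on $s$ therefore do not depend on $\psi$. Continuity of the partial derivatives gives the assertion. We shall say that these derivatives are *common*. □

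**Step 3: For almost every $\psi$, the following holds at each point of $s$.**
$$\begin{aligned}&Z_\psi\le0\quad\text{unless the point is on the bottom or right edge of }B,\\&Z_\psi\ge0\quad\text{unless the point is on the top or left edge of }B.\end{aligned}\tag{A4}$$

First take a point outside the closure of the union of the treads and risers. Both coordinates increase strictly near it. Both derivatives are thus common, and $Z_\psi=Z_\nu$ there. If $Z_\nu$ were not zero, we could replace a short arc by two sides of its bounding rectangle and, by (6), increase $J_\nu$. So $Z_\psi=0$.

Property (A4) is preserved under limits of points. It remains to prove it on each of the countably many treads and risers.

Consider a tread $[q',q'']\times\{\bar p\}$ with $\bar p<p_1$, and a point $x\in[q',q'']$. Insert a riser of height $\eta$ at $x$, and continue horizontally until the schedule rejoins $s$. The tread is maximal, so the rejoining point tends to $(q'',\bar p)$ as $\eta\to0$. By (6), this change costs
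$$\eta\int_x^{q''}Z_\nu(q,\bar p)\,dq+o(\eta). \tag{A5}$$
If $\bar p>p_0$, we may similarly lower the part to the left of $x$. Since $s$ maximizes $J_\nu$,
$$\int_x^{q''}Z_\nu\,dq\ge0\ \text{ if }\bar p<p_1,\qquad\int_{q'}^xZ_\nu\,dq\le0\ \text{ if }\bar p>p_0. \tag{A6}$$
On a riser $\{\bar q\}\times[p',p'']$, moving the part above $x\in[p',p'']$ to the right, or the part below it to the left, gives
$$\int_x^{p''}Z_\nu\,dp\le0\ \text{ if }\bar q<q_1,\qquad\int_{p'}^xZ_\nu\,dp\ge0\ \text{ if }\bar q>q_0. \tag{A7}$$

At every point of $s$ at least one derivative is common, and the two derivatives vanish together. So the set of points of $s$ at which $\psi_q=0$ is the same for almost all $\psi$. There are two cases.

*Case 1: this set is empty.* Along $s$ the signs of $Z_\psi$ and $N$ agree.

On a tread with $\bar p<p_1$, the right end point belongs to the supports of both $dq$ and $dp$. There $Z_\psi=Z_\nu$, and this is nonnegative by (A6). Single crossing gives $Z_\psi\ge0$ on the whole tread. If $\bar p>p_0$, the left end point similarly gives $Z_\psi\le0$ on the whole tread.

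On a riser we use (A7). If $\bar q<q_1$, the upper end point gives $Z_\psi\le0$ throughout. If $\bar q>q_0$, the lower end point gives $Z_\psi\ge0$ throughout. This proves (A4).

*Case 2: this set is not empty.* Almost every $\psi$ then fails (F), and so satisfies (M). We show that $Z_\psi=0$ on every tread and riser.

On a tread in the bottom edge, (M) gives $Z_\psi\le0$, while (A6) gives $\int Z_\nu\,dq\ge0$. So $Z_\psi$ vanishes there for almost every $\psi$. The other three edges are treated in the same way.

Now take a tread with $p_0<\bar p<p_1$, and let $f(q)$ be the common value of $\psi_q$ on it. Suppose that $Z_\nu(x,\bar p)>0$ at an interior point $x$. Then $f(x)>0$, and $\bar p>C'(x)\ge C'(q)$ for $q\le x$. For $q\in(q',x]$, either $f(q)=0$ and $Z_\nu(q,\bar p)=0$, or
$$\frac{Z_\psi(q,\bar p)}{qf(q)}=\Lambda(q,\bar p)-1\ge\Lambda(x,\bar p)-1=\frac{Z_\psi(x,\bar p)}{xf(x)}.$$
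Integrating over $\psi$ shows that $Z_\nu\ge0$ on $[q',x]$. Since $Z_\nu$ is positive near $x$, this contradicts the second inequality in (A6). Hence $Z_\nu\le0$ on the tread, and the first inequality in (A6) gives
$$Z_\nu=0\quad\text{on the tread.} \tag{A8}$$
The same argument applies to any measure in $\mathcal K$ that is absolutely continuous with respect to $\nu$ and integrates $\|\nabla\psi\|$.

By (A5) and (A8), inserting a riser of height $\eta$ at an interior point $z=(x,\bar p)$ costs $o(\eta)$. Its interior is reached with probability $g_\eta=\psi(x,\bar p+\eta)-\psi(x,\bar p)$. Dividing (A2) by $\eta$ gives $G(g_\eta\nu/\eta)\to0$. Since $g_\eta/\eta\to\psi_p(z)$ in $L^1(\nu)$, we obtain $\psi_p(z)\nu\in\mathcal K$.

This measure integrates $\|\nabla\psi\|$, by the second-moment assumption. We may therefore apply (A8) to it as well as to $\nu$. Since $\psi_q(z)$ is common,
$$\int Z_\psi(z)\psi_p(z)\,d\nu=0,\qquad\int Z_\psi(z)\psi_q(z)\,d\nu=0 .$$
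Multiply the first equality by $R_q(z)$ and the second by $R_p(z)$, and subtract. The result is
$$\int Z_\psi(z)^2\,d\nu=0 .$$
Taking a countable dense set of points $z$ and using continuity, $Z_\psi$ vanishes on the tread for almost every $\psi$.

Finally take a riser with $q_0<\bar q<q_1$. Here $\psi_p$ is common. Wherever $\psi_p>0$ and $p>C'(\bar q)$,
$$\frac{Z_\psi}{(p-C'(\bar q))\psi_p}=1-\frac1\Lambda,$$
which is nondecreasing in $p$. So if $Z_\nu$ is positive at one point of the riser, it is nonnegative above that point. As before, (A7) then forces $Z_\nu=0$ on the riser. A tread of width $\eta$ inserted at an interior point $z$ costs $o(\eta)$, so (A2) gives $\psi_q(z)\nu\in\mathcal K$. The same two equalities follow, and again $Z_\psi=0$. □

**Step 4: If $\psi$ is regular and (A4) holds, then $s$ maximizes $J_\psi$.**

Let $\tilde s$ be another schedule. For $\alpha$ strictly between $\psi(q_0,p_0)$ and $\psi(q_1,p_1)$, let $z_\alpha$ and $\tilde z_\alpha$ be the first points of $s$ and $\tilde s$ at which $\psi=\alpha$. These are the quantiles of the two outcomes, so
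$$J_\psi(s)-J_\psi(\tilde s)=\int[R(z_\alpha)-R(\tilde z_\alpha)]\,d\alpha .$$
For all but countably many $\alpha$, the point $\tilde z_\alpha$ is the only point of $\tilde s$ with $\psi=\alpha$. For almost every $\alpha$ we also have $\psi_q(z_\alpha)>0$, because the density of the outcome vanishes where $\psi_q=0$. Fix an $\alpha$ with both properties.

Extend $b$ to a bounded, positive, continuous function on the plane. By Peano's theorem, the equation $dq/dp=-b$ has a solution through $z_\alpha$. Its part in $B$ is a strictly decreasing arc $\Gamma$ joining the bottom or right edge to the top or left edge. On this arc $\psi=\alpha$ and $dR/dp=-N$. Every schedule meets $\Gamma$, so $\tilde z_\alpha\in\Gamma$.

If $\tilde z_\alpha$ has a higher price than $z_\alpha$, then $z_\alpha$ is not on the top or left edge. By (A4), $N(z_\alpha)\ge0$. Single crossing gives $N\ge0$ on the arc between the two points, so $R(\tilde z_\alpha)\le R(z_\alpha)$. If $\tilde z_\alpha$ has a lower price, the same reasoning gives $N\le0$ on that arc and the same inequality. Integration over $\alpha$ proves the step, and with it the claim. □

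**Step 5: Convergence.**

We use a limit-belief argument of the kind found in Easley and Kiefer [1988] and Aghion, Bolton, Harris and Jullien [1991]. Let $\mu_\infty$ be the posterior given the entire history, and put $M=\max_SJ_{\mu_\infty}$. Almost surely, $\mu_\infty$ satisfies the assumptions of the theorem and has the true $\psi$ in its support. The martingale convergence theorem also gives, almost surely:

- $V(\mu_\infty)\le\liminf V(\mu_t)$, by (A1);
- $E[M\mid\mathcal F_t]\to M$;
- $J_{\mu_t}\to J_{\mu_\infty}$ uniformly on $S$.

For the last statement, convergence holds on a countable dense subset of $S$. By (6), the Lipschitz constants are at most $KE[\|\nabla\psi\|\mid\mathcal F_t]$, which is a bounded sequence almost surely.

Each future schedule is a function of the entire history. Hence
$$E[R_{t+j}\mid\mathcal F_t]=E[J_{\mu_\infty}(s_{t+j})\mid\mathcal F_t]\le E[M\mid\mathcal F_t],$$
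and therefore
$$V(\mu_t)-\Delta_t\le(1-\delta)J_{\mu_t}(s_t)+\delta E[M\mid\mathcal F_t].$$

Fix a realization on which all these statements hold and $\Delta_t\to0$. Let $s$ be any limit point of $(s_t)$. Since $M\le V(\mu_\infty)$, passing to the limit gives
$$V(\mu_\infty)\le(1-\delta)J_{\mu_\infty}(s)+\delta V(\mu_\infty).$$
Thus $V(\mu_\infty)=J_{\mu_\infty}(s)$. By the claim, $s$ maximizes $J_\psi$ for $\mu_\infty$-almost every $\psi$. The set of $\psi$ for which $s$ is optimal is closed. It therefore contains the support of $\mu_\infty$, and with it the true $\psi$.

So every limit point of $(s_t)$ is optimal for the true demand. Since $S$ is compact and $J_\psi$ is continuous, the theorem follows. QED

### Proof of Theorem 3

At stage $n$ we divide $B$ into $2^n\times2^n$ equal cells and put $h=2^{-n}$. A *lattice schedule* is one that follows the grid lines.

**Step 1: Testing cells.**

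Suppose that a schedule contains the bottom and right sides of a cell. The interior of each side is reached with a probability between $\kappa h$ and $Kh$. Dividing these probabilities by the lengths of the sides gives $\psi_q$ and $\psi_p$ to within $Kh$ throughout the cell.

Use the schedule for $\lceil Kh^{-3}\log T\rceil$ periods. By Chernoff's bound, both observed frequencies have relative error at most $h/2$, except with probability $T^{-3}$. We thus obtain an estimate that is within $K_0h$ of $\Lambda$ at every point of the cell, for a fixed constant $K_0$.

Any collection of cells lying in strictly increasing rows and columns can be tested together by one lattice schedule. Call such a collection a *batch*. A batch has fewer cells than its test has periods, so at most $T$ tests are completed. Failed tests therefore contribute at most $K$ to the expected cost, and we may assume that none fails. □

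**Step 2: Searching for a boundary.**

*Suppose that each cell is labelled "high" or "low" on request. Then $(n+1)^2$ batches of requests suffice to find a lattice schedule with the following property. Every cell above it lies weakly north-west of a high cell, and every cell below it lies weakly south-east of a low cell.*

Start with the whole grid as a block. In the middle column of a block, use bisection to find a grid level such that the cell just below is low or outside the block, and the cell just above is high or outside the block. This takes at most $n+1$ requests, and it does not require the labels to be monotone. Give the schedule this level in that column.

Repeat in two smaller blocks. One consists of the block's columns to the left and its rows below the chosen level. The other consists of its columns to the right and its rows above. The recursion has depth at most $n+1$. Blocks of the same depth occupy disjoint, increasing ranges of rows and columns, so their bisections can be run in common batches.

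If the cell just below a chosen level is outside its block, that level is either the bottom of $B$ or the level of an earlier column to the left. The property for cells below the schedule follows by induction on the depth. The property for cells above is symmetric. □

**Step 3: The upper bound.**

After stage $n$ the firm holds two lattice schedules $s^-\le s^+$ such that
$$\Lambda\ge1\text{ on cells above }s^+,\qquad\Lambda\le1\text{ on cells below }s^-,\qquad|\Lambda-1|\le2K_0h\text{ on cells between them.}$$
For $n=0$ these are the two paths along the edges of $B$, provided $K_0$ is large enough.

At the next stage, with the new value of $h$, run Step 2 twice, using the thresholds $1+K_0h$ and $1-K_0h$. Label cells above the old $s^+$ high and cells below the old $s^-$ low, without a test. Test every other requested cell, and label it high when its estimate exceeds the threshold. Truncate each testing schedule so that it lies between the old $s^-$ and $s^+$. This preserves the sides of the cells being tested.

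The first run gives a schedule with $\Lambda\ge1$ above it and $\Lambda\le1+2K_0h$ below it. The second gives one with $\Lambda\ge1-2K_0h$ above it and $\Lambda\le1$ below it. Their upper and lower envelopes are the new $s^+$ and $s^-$.

By (6), a schedule between the old $s^-$ and $s^+$ loses at most the integral of $|Z_\psi|$ over the region between them. This region has area at most $Kh$, and $|Z_\psi|\le Kh$ on it. So stage $n$ costs at most $K4^{-n}$ per period. It lasts at most $Kn^28^n\log T$ periods. The total cost is therefore at most
$$K\sum_{n\ge1}4^{-n}\min(T,\ n^28^n\log T)\le KT^{1/3}\log^2T,$$
as one sees by splitting the sum where $8^n$ passes $T/\log^3T$. □

**Step 4: The lower bound.**

We use Assouad's method (see Tsybakov [2009]). Let $B=[1,2]^2$, $C=0$, $u=p+q$ and $w=p-q$. Put $h=1/\lceil T^{1/3}\rceil$, and divide $[5/2,7/2]$ into intervals $I_i=[u_i,u_i+h]$.

Let $\chi$ be smooth, supported in $(0,1)$, and equal to 1 on $[1/4,3/4]$. Let $\xi$ be smooth, supported in $(-1/2,1/2)$, and equal to the identity on $[-1/4,1/4]$. For signs $\omega_i=\pm1$ and a small constant $\lambda>0$, put
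$$\psi_\omega=\frac{u-2}{2}+\lambda h^2\sum_i\omega_i\,\chi\Big(\frac{u-u_i}{h}\Big)\,\xi\Big(\frac wh\Big).$$
The perturbation has first derivatives of order $\lambda h$ and second derivatives of order $\lambda$. So $\Lambda$ is close to $p/q$, and $Z_\psi$ is close to $w/2$, in the $C^1$ norm. It follows that $\psi_\omega\in\mathcal C_L$ for a fixed $L$. Its level curves, with a uniformly drawn level, define a random demand.

The zero set of $Z_\psi$ is the optimal schedule $w^*(u)$, and $\partial Z_\psi/\partial w\ge1/4$ at fixed $u$. By (6), a schedule $w(u)$ loses at least $\kappa\int(w-w^*)^2du$. On the middle half of $I_i$ we have $w^*(u)=-2\omega_i\lambda hu$.

Under any schedule, the density of the outcome in $u$ is close to $1/2$. Reversing $\omega_i$ changes it only on $I_i$, and by at most $K\lambda h$. The Kullback-Leibler divergence between the two laws of the whole history is thus at most $KT\lambda^2h^3\le K\lambda^2$. For small $\lambda$, Pinsker's inequality makes their total variation distance at most $1/2$.

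Now draw the signs independently and uniformly. In every period, each interval $I_i$ contributes an expected loss of at least $\kappa\lambda^2h^3$. There are $1/h$ intervals, so the average cost of learning is at least $\kappa\lambda^2Th^2$, which is of order $T^{1/3}$. QED
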